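\documentclass{scrartcl}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}

\newcommand{\cost}{\mathsf{cost}}
\newcommand{\opt}{\mathsf{opt}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The Limits of Two-Distance Reductions for $k$-means}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle
\begin{abstract}
Lee, Schmidt and Wright proved that $k$-means is NP-hard to approximate within $1.0013$ on point sets with only two distances, whose ratio is $\sqrt2$. We show that if $k$ is a small enough fraction of the number of points, then $k$-means on two-distance sets of any fixed ratio reduces to a coverage problem of bounded frequency. For such $k$ we obtain randomized polynomial-time algorithms with factor $1+\delta+\eps$ for the ratio $\sqrt2$, where $\delta\approx0.0569$, and with factor $1.149$ for every fixed ratio. Under the Unique Games Conjecture and randomized reductions, $1+\delta$ is optimal, and the ratio $\sqrt{3/2}$ is hard within $1.072$.
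\end{abstract}

In the \emph{$k$-means problem} we are given a set $P\subset\mathbb{R}^d$ of $n$ points and must split it into $k$ clusters of least total cost, where a cluster $C$ with centroid $c_C$ costs
\[
\cost(C)=\sum_{x\in C}\|x-c_C\|^2=\frac1{2|C|}\sum_{x,y\in C}\|x-y\|^2 .
\]
There is a randomized polynomial-time approximation scheme when $k$ is constant~\cite{FL11}. For general $k$, a factor below $3.94$ was recently achieved~\cite{A26}.

Awasthi et al.~\cite{ACKS15} ruled out an approximation scheme for general $k$, unless $\mathrm{P}=\mathrm{NP}$. They represent each edge $uv$ of a triangle-free graph by its \emph{edge vector} $b_u+b_v$, the sum of two standard basis vectors. A star with $l$ edges costs $l-1$, so a graph with $n$ edges and a vertex cover of size $k$ has optimal cost $n-k$. Lee, Schmidt and Wright~\cite{LSW17} applied this to subdivided $4$-regular graphs and obtained the explicit factor $1.0013$. Cohen-Addad and Karthik~\cite{CK19} state the factor $1.07$ under the Unique Games Conjecture (UGC), using edge vectors of graphs of large degree. Cohen-Addad, Karthik and Lee~\cite{CKL22} proved the factor $1.06$ under randomized reductions, using $3$-uniform hypergraphs, and the factor $1+1/e-\eps$ under a form of their Johnson Coverage Hypothesis.

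We ask how far the construction of~\cite{ACKS15,LSW17} can be taken. Its analysis is simple because only two distances occur, $\sqrt2$ and $2$. We therefore consider all two-distance sets, whether or not they come from graphs.

Our starting point is that Euclidean geometry forces every such set to resemble a hypergraph. Up to a small error, its close pairs are accounted for by near-cliques, and each point lies in at most $r$ of these, where $r$ depends only on the ratio of the distances. When $k/n$ is small, clustering amounts to covering points by $k$ near-cliques. The ratio $\sqrt2$ gives $r=2$. In this case we find the exact threshold under the UGC, about $1.0569$, by an analytic bound on the error of the rounding of Raghavendra and Tan~\cite{RT12}.

This bears on the factor $1.07$ of~\cite{CK19}, which is derived from the hardness ratio $0.929$ of Austrin and Stankovi\'c~\cite{AS19} for covering edges by $k$ vertices. That ratio is attained on graphs with no vertex cover of size $k$. For graphs that have one, the known ratio is $0.944$~\cite{AKS11,Man19}. Our algorithm shows that edge vectors of graphs of large degree cannot give $1.07$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The factor itself is nevertheless valid: under the UGC and randomized reductions, we prove $1.072$ using $r=3$.

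\section{Main Result}

An \emph{$R$-set} is a finite point set whose nonzero squared distances, after scaling, lie in $\{2,2R\}$. We always use this scaling. Edge vectors form a $2$-set. Throughout, $R>1$ is a fixed rational and
\[
\lambda=\frac{R}{R-1},\qquad r=\lfloor\lambda\rfloor .
\]
Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Let $J_{r,\rho}(q)$ be the probability that $r$ jointly Gaussian standard variables with pairwise correlation $\rho$ are all at most $\Phi^{-1}(q)$. Define
\[
\delta=\max_{0<q<1/2}J_{2,-q/(1-q)}(q)\approx0.0569
\]
(see Appendix~\ref{app}), and define $\alpha_r$ and $\beta_r$ by
\[
\begin{array}{c|cccc}
 & r=1 & r=2 & r=3 & r\ge4\\ \hline
\alpha_r & 0 & \delta & 0.144 & (1-\frac1{r-1})^r\\[2pt]
\beta_r & 0 & \delta & 8/27 & (1-\frac1r)^r
\end{array}
\]

\begin{theorem}\label{thm:main}
Fix $R>1$ and $\eps>0$.
\begin{itemize}
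\item[(a)] For some $\eta>0$, a randomized polynomial-time algorithm approximates $k$-means within $1+(R-1)\beta_r+\eps$ on all $R$-sets with $k\le\eta n$.
\item[(b)] Assume the UGC, and let $R\le2$ and $\eps<(R-1)\alpha_r$. For every $\eta>0$, it is NP-hard under randomized reductions to approximate $k$-means within $1+(R-1)\alpha_r-\eps$ on $R$-sets with $k\le\eta n$. For $R=3/2$ this holds with the factor $1.072$.
\end{itemize}
\end{theorem}

The bounds match for $3/2<R\le2$, and both are $1+(1/e+o(1))(R-1)$ as $R\to1$. They do not match for a fixed $R\le 3/2$. Since $R-1\le1/(r-1)$ for $r\ge2$, we always have $1+(R-1)\beta_r\le31/27<1.149$.

We do not know whether (a) holds for all $k$. For the gap problem used in~\cite{LSW17}, however, we find the exact additive threshold with no restriction on $k$.

\begin{theorem}\label{thm:graph}
Fix $\eps>0$, and consider the edge vectors of a graph $G$ with $n\ge k$ edges.
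\begin{itemize}
\item[(a)] If $G$ has a vertex cover of size at most $k$, then a $k$-clustering of cost at most $n-k+(\delta+\eps)n$ can be found in randomized polynomial time.
\item[(b)] Assume the UGC and let $\eps<\delta$. It is NP-hard under randomized reductions to distinguish whether $G$ has a vertex cover of size at most $k$ or every $k$-clustering costs at least $n-k+(\delta-\eps)n$. This holds for triangle-free graphs of bounded degree.
\end{itemize}
\end{theorem}

The hardness for $r=2$ essentially follows from~\cite{AKS11,Man19,CK19}; we obtain it from a reduction that handles every $r$. A proof of the UGC has been announced~\cite{O26}, but we keep it as an explicit assumption.

Call two points of an $R$-set \emph{near} if their squared distance is at most $2$, so that each point is near itself. A \emph{clique} is a set of pairwise near points. An \emph{independent set} has no two distinct near points. For $z,z'\in\mathbb{R}^P$, let $d(z,z')$ be the sum of $z_xz'_y$ over all near pairs $(x,y)$. We identify a point or a nonempty set with the uniform distribution on it. Thus $d(X,Y)$ is the fraction of near pairs in $X\times Y$, and
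\begin{equation}\label{eq:cost}
\cost(C)=R|C|-(R-1)|C|\,d(C,C)-1\ \ge\ |C|-1 .
\end{equation}
If $\sum_xz_x=0$, then $\|\sum_xz_xx\|^2=-\frac12\sum_{x,y}z_xz_y\|x-y\|^2$. For such $z$ we get
\begin{equation}\label{eq:psd}
\Big\|\sum_xz_xx\Big\|^2=(R-1)\,d(z,z)+\|z\|^2,\qquad\text{so}\qquad d(z,z)\ge-(\lambda-1)\|z\|^2 .
\end{equation}
Let $\opt_k$ be the optimal cost. Given a family of subsets of $P$, let $u_k$ be the least number of points left uncovered by at most $k$ of its members. Unless stated otherwise, constants in $O(\cdot)$ depend only on $R$. The algorithm and the reduction both use the following lemma.

\begin{lemma}\label{lem:count}
Suppose that a family of subsets of an $R$-set has these properties.
\begin{itemize}
\item Each point lies in at most $r$ members, and any two members share at most $K_0$ points.
\item For all but $K_0$ points $x$, at most $K_0$ points near $x$ lie in no common member with $x$.
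\end{itemize}
Then for every $\eps>0$ there is $K=K(R,K_0,\eps)$ such that, for all $k$,
\begin{equation}\label{eq:lower}
\opt_k\ge n+(R-1)(u_k-\eps n)-Kk .
\end{equation}
\end{lemma}
\begin{proof}
Let $C$ be a cluster with $l$ points, and let $m(C)$ be the largest value of $|C\cap Q|$ over the members $Q$. Counting near pairs gives $l^2d(C,C)\le\sum_Q|C\cap Q|^2+2K_0l$. The members with $|C\cap Q|\le\eps l/r$ contribute at most $\eps l^2$ to the sum. There are at most $h=r^2/\eps$ other members. By inclusion--exclusion, their intersections with $C$ have total size at most $l+K_0h^2$. Therefore
\[
l\,d(C,C)\le m(C)+\eps l+K_0h^2+2K_0 .
\]
The values $m(C)$ of $k$ disjoint clusters add up to at most $n-u_k$. Now sum~\eqref{eq:cost} over the clusters.
\end{proof}

\subsection{From Points to Sets}

The next lemma is in the spirit of the structure theory of graphs with bounded least eigenvalue, which goes back to Hoffman; see~\cite{KKY16}. Here~\eqref{eq:psd} bounds the quadratic form only on a hyperplane, and we give a direct proof.

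\begin{lemma}\label{lem:structure}
For every $\eps>0$ there is a constant $K$ such that, given an $R$-set, one can compute in polynomial time a family of subsets with these properties.
\begin{itemize}
\item Each point lies in at most $r$ members.
\item Each member is contained in a ball of squared radius $1+\eps$.
\item Inequality~\eqref{eq:lower} holds for all $k\ge K$.
\end{itemize}
\end{lemma}
\begin{proof}
We first show that certain densities are always close to $0$ or $1$.

\begin{claim}\label{cl:zeroone}
If $B$ is a clique or an independent set and $y$ is a point, then $d(y,B)$ is within $O(1/|B|)$ of $0$ or $1$. So is $d(B',B)$ if $B$ and $B'$ are cliques of equal size.
\end{claim}
\begin{proof}
The set $B$ is a regular simplex of squared side at most $2R$. Hence $\sum_{b\in B}\langle v,b-c_B\rangle^2\le R\|v\|^2$ for every vector $v$. For $y\notin B$, comparing $\|y-b\|^2$ with its average over $B$ gives
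\[
(R-1)\big(d(y,b)-d(y,B)\big)=\langle y-c_B,b-c_B\rangle .
\]
As $\|y-c_B\|^2\le2R$, it follows that $\sum_b(d(y,b)-d(y,B))^2\le2\lambda^2$. For $y\in B$ this sum is at most $1$. The sum equals $|B|\theta(1-\theta)$ with $\theta=d(y,B)$, which proves the first statement.

By convexity, $f(b)=d(B',b)$ has variance at most $2\lambda^2/|B|$ for a uniform $b\in B$. Its mean $\theta=d(B',B)$ therefore satisfies $\theta(1-\theta)=\E[f(1-f)]+\Var f=O(1/|B|)$.
\end{proof}

Choose $L$ large in terms of $R$, and then $M$ large in terms of $R$, $L$ and $\eps$. Enumerate the cliques of size $M$ and select a maximal collection $B_1,\dots,B_N$ with $d(B_i,B_j)<1/2$ for $i\ne j$. Let $c_i$ be the centroid of $B_i$, and put $Q_i=\{y:d(y,B_i)>1/2\}$. By the claim, $d(B_i,B_j)=O(1/M)$ for $i\ne j$, and $d(y,B_i)=1-O(1/M)$ for $y\in Q_i$. For a point $y$ and cliques $B,B'$ of size $M$, equation~\eqref{eq:psd} gives
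\begin{align*}
\|y-c_B\|^2&=1+2(R-1)(1-d(y,B))+O(1/M),\\
\|c_B-c_{B'}\|^2&=2(R-1)(1-d(B,B'))+O(1/M).
\end{align*}
These formulas have three consequences.
\begin{itemize}
\item Each $y\in Q_i$ has $\|y-c_i\|^2\le1+O(1/M)\le1+\eps$.
\item Each clique $B$ of size $M$ lies in some $Q_i$. Indeed, maximality and the claim give an $i$ with $d(B,B_i)=1-O(1/M)$. Then $\|c_B-c_i\|^2=O(1/M)$. Every $y\in B$ thus has $\|y-c_i\|^2\le1+O(M^{-1/2})$, which forces $d(y,B_i)>1/2$.
\item For $i\ne j$ we have $|Q_i\cap Q_j|\le4/(R-1)$. Indeed, by the parallelogram law each point of the intersection has squared distance at most $1-(R-1)/4$ from $(c_i+c_j)/2$, while any $l$ points cost at least $l-1$.
\end{itemize}

Suppose first that there is no independent set of size $L$. Then $N<L$, since otherwise random points of $B_1,\dots,B_L$ would form one with probability $1-O(L^2/M)>0$. By Ramsey's theorem, only boundedly many points lie outside all the $Q_i$. Shrink the $Q_i$ to disjoint sets with the same union, and output these. For $k\ge L$ the value $u_k$ is bounded, so~\eqref{eq:lower} follows from $\opt_k\ge n-k$.

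Otherwise, find an independent set $I$ of size $L$ by enumeration, and let $Z=\{y:d(y,I)>1/2\}$. If $Z$ is nonempty, then $z=Z-I$ has $d(z,z)\le-1+O(1/L)$ and $\|z\|^2\le1/|Z|+1/L$. Thus~\eqref{eq:psd} gives $|Z|=O(1)$. By the claim, $d(X,I)=O(1/L)$ whenever $X$ is a point outside $Z$ or a set of at least $L$ points.

Fix $y\notin Z$. If $y$ lies in $r+1$ of the sets, say $Q_1,\dots,Q_{r+1}$, take $z=y-\sum_{i=1}^{r+1}B_i+rI$. Its entries sum to zero, $\|z\|^2=1+O(L^{-1/2})$, and
\[
d(z,z)=1-2(r+1)+(r+1)+O(1/L)=-r+O(1/L).
\]
This contradicts~\eqref{eq:psd}, because $r>\lambda-1$. Similarly, the points near $y$ contain no independent set $I'$ of size $L$, since $z=y-\lambda I'+(\lambda-1)I$ would have $d(z,z)=1-2\lambda+O(1/L)$.

The points near $y$ that lie in no common $Q_i$ with $y$ therefore contain no independent set of size $L$. They also contain no clique of size $M$, because $y$ and $M-1$ other points of that clique would lie in one $Q_i$. By Ramsey's theorem their number is bounded. So the sets $Q_i\setminus Z$ satisfy the hypotheses of Lemma~\ref{lem:count}, and we output them.
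\end{proof}

\subsection{Rounding}

We use two classical facts about jointly Gaussian standard variables. Gebelein's inequality says that if $g_1,g_2$ have correlation $\rho$, then functions of $g_1$ and of $g_2$ have correlation at most $|\rho|$ in absolute value. Plackett's identity says that the derivative of an orthant probability with respect to the correlation of $g_i,g_j$ is the density of $(g_i,g_j)$ at their thresholds, times the conditional probability there of the remaining events. In particular, orthant probabilities increase with the correlations.

\begin{lemma}\label{lem:pair}
Let $y_1,y_2$ be random bits with means $q_i=\Phi(-t_i)\in(0,1)$ and correlation $\rho$. Let $g_1,g_2$ be jointly Gaussian standard variables with correlation $\rho$. Then
\[
\Pr[g_1\ge t_1,\ g_2\ge t_2]\le\Pr[y_1=y_2=1]+\delta .
\]
\end{lemma}
\begin{proof}
Call the two probabilities $\Gamma$ and $p$. Then $\Gamma-p$ is the covariance of the two Gaussian events minus that of the two bits. If $\rho\ge0$, Gebelein's inequality gives $\Gamma\le p$. If $\rho=-1$, both probabilities vanish. Complementing both bits and both events leaves $\Gamma-p$ unchanged, so we may assume $t_1+t_2\ge0$. Write
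\[
t_1=s+h,\qquad t_2=s-h,\qquad\rho=2w^2-1,
\]
with $s\ge0$ and $0<w<1/\sqrt2$. If $s\ge3/4$, log-concavity of $\Phi$ gives $\Gamma\le q_1q_2\le\Phi(-s)^2<0.052<\delta$. So assume $s\le3/4$.

Put $\sigma(t)=\sqrt{\Phi(t)\Phi(-t)}$ and $a(s,h)=1-\sqrt{q_1q_2/((1-q_1)(1-q_2))}\in[0,1)$. Integrating Plackett's identity from correlation $-1$, and using $p=q_1q_2+\rho\,\sigma(t_1)\sigma(t_2)$, we get
\begin{align}
\Gamma=\Gamma(s,h,w)&=\frac1\pi\int_0^w\exp\Big(-\frac{s^2}{2x^2}-\frac{h^2}{2(1-x^2)}\Big)\frac{dx}{\sqrt{1-x^2}},\label{eq:gamma}\\
p=p(s,h,w)&=\sigma(t_1)\sigma(t_2)\big(2w^2-a(s,h)\big).\label{eq:p}
\end{align}
The main step is to pass to equal thresholds.

\begin{claim}
For $\kappa=e^{-h^2/2}$ we have $\Gamma(\kappa s,0,\kappa w)\ge\Gamma$ and $p(\kappa s,0,\kappa w)\le p$.
\end{claim}
\begin{proof}
Rescaling $x$ in~\eqref{eq:gamma} gives $\Gamma(\kappa s,0,\kappa w)=\frac1\pi\int_0^we^{-s^2/(2x^2)}\kappa(1-\kappa^2x^2)^{-1/2}dx$. This integrand dominates the one in~\eqref{eq:gamma}, because $1-\kappa^2\le h^2$ implies
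\[
\frac{1-\kappa^2x^2}{1-x^2}=1+\frac{(1-\kappa^2)x^2}{1-x^2}\le\exp\Big(\frac{h^2x^2}{1-x^2}\Big).
\]

For the second inequality, formula~\eqref{eq:gamma} at $(0,t,1/\sqrt2)$ reads $\sigma(t)^2=\frac1\pi\int_0^{\pi/4}e^{-t^2V/2}d\theta$, where $V=1/\cos^2\theta$. Let $\E_t$ and $\Var_t$ refer to the density on $[0,\pi/4]$ proportional to this integrand. Then
\[
(\log\sigma^2)''(t)=-\E_tV+t^2\Var_tV\ge-\E_0V=-4/\pi .
\]
So $\log\sigma(t)^2+2t^2/\pi$ is even and convex. Since $\frac2\pi(1+s^2)\le\frac{25}{8\pi}<1$, it follows that
\begin{equation}\label{eq:sigma}
\sigma(t_1)\sigma(t_2)\ge e^{-2h^2/\pi}\sigma(s)^2\ge e^{-2(1+s^2)h^2/\pi}\sigma(\kappa s)^2\ge\kappa^2\sigma(\kappa s)^2 .
\end{equation}
The function $\psi(a)=1/(1-a)-(1-a)$ is convex and increasing on $[0,1)$, with $\psi(0)=0$. We have $\psi(a(s,h))=(1-q_1-q_2)/(\sigma(t_1)\sigma(t_2))$ and
\[
1-q_1-q_2=\kappa\int_{-s}^s\varphi(x)\cosh(hx)\,dx\le\kappa\,e^{s^2h^2/2}(2\Phi(s)-1).
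\]
Together with the first inequality of~\eqref{eq:sigma}, this gives
\[
\psi(a(s,h))\le e^{(-1/2+9/32+2/\pi)h^2}\psi(a(s,0))\le\psi(a(s,0))/\kappa .
\]
By convexity of $\psi$, we conclude that $\kappa\,a(s,h)\le a(s,0)$. The function $a(s,0)=2-1/\Phi(s)$ is concave and vanishes at $0$, so $a(\kappa s,0)\ge\kappa\,a(s,0)\ge\kappa^2a(s,h)$. Using~\eqref{eq:p}, \eqref{eq:sigma} and $p\ge0$, we obtain
\[
p(\kappa s,0,\kappa w)\le\kappa^2\sigma(\kappa s)^2\big(2w^2-a(s,h)\big)\le p.\qedhere
\]
\end{proof}

It remains to prove $\Gamma\le\max(p,0)+\delta$ when $h=0$, $s\ge0$ and $-1<\rho<0$. Here $p=q^2+\rho q(1-q)$ with $q=\Phi(-s)$. If $p\le0$, then $\rho\le-q/(1-q)$, and $\Gamma\le\delta$ by monotonicity and the definition of $\delta$. If $p>0$, we move to $p=0$ without decreasing $\Gamma-p$.

While $\rho\ge-3/4$, we have
\[
\partial_\rho(\Gamma-p)=\frac{e^{-s^2/(1+\rho)}}{2\pi\sqrt{1-\rho^2}}-\sigma(s)^2\le\frac{2e^{-s^2}}{\pi\sqrt7}-\frac{e^{-2s^2/\pi}}4<0 .
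\]
So we decrease $\rho$ until $p=0$ or $\rho\le-3/4$. In the second case we increase $s$ until $p=0$. Along the way $q\ge3/7$, so $s<1/5$. With $H(x)=2\Phi(x)-1$,
\[
\partial_s(\Gamma-p)=\varphi(s)\Big[H\Big(s\sqrt{\tfrac{1-\rho}{1+\rho}}\Big)-(1-\rho)H(s)\Big].
\]
This is nonnegative, because the square root exceeds $5/2$ and $H(5s/2)\ge5s\varphi(1/2)\ge4s\varphi(0)\ge2H(s)$.
\end{proof}

The algorithm in the next lemma is that of Raghavendra and Tan~\cite{RT12}, with the preprocessing of Manurangsi~\cite{Man19}. Lemma~\ref{lem:pair} supplies its additive guarantee.

\begin{lemma}\label{lem:cover}
Suppose that each of $n$ points lies in at most $r$ sets of a family. For fixed $\eps>0$, one can find in randomized polynomial time at most $k$ sets that leave at most $u_k+(\beta_r+\eps)n$ points uncovered.
\end{lemma}
\begin{proof}
For $r\ne2$, use the algorithm of Ageev and Sviridenko~\cite{AS04}, which covers at least $(1-(1-1/r)^r)(n-u_k)$ points.

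For $r=2$, keep only the $\lceil k/\eps\rceil$ largest sets. Each discarded set has at most $2\eps n/k$ points, so $u_k$ grows by at most $2\eps n$. Let $N$ sets remain; we may assume $N>k$. Let the bit $y_v$ indicate that set $v$ is not chosen. With $t=\lceil\eps^{-8}\rceil$, solve level $t+2$ of the Lasserre relaxation that minimizes the number of uncovered points subject to $\sum_vy_v=N-k$. As usual, we ignore the exponentially small error of the solver.

Pick $j\in\{0,\dots,t-1\}$ uniformly. Condition successively on $j$ uniformly random variables, with values drawn from their current marginals. This preserves the constraint and the expected objective. Conditioning on a nonconstant $y_u$ lowers the expected variance of $y_v$ by $\Cov(y_u,y_v)^2/\Var(y_u)\ge\Cov(y_u,y_v)^2$. By telescoping, the expected average of $\Cov(y_u,y_v)^2$ over all pairs is then at most $1/t$.

Sample jointly Gaussian standard variables $g_v$ with the correlation matrix of the nonconstant $y_v$. Set $y'_v=1$ exactly when $g_v\ge-\Phi^{-1}(\E y_v)$, and let the constant variables keep their values. This preserves all means. By Lemma~\ref{lem:pair}, the probability that a given point is uncovered rises by at most $\delta$.

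Gebelein's inequality gives $|\Cov(y'_u,y'_v)|\le|\Cov(y_u,y_v)|$. So the number of chosen sets differs from $k$ by at most $Nt^{-1/4}\le2\eps k$ in expectation. Assign each covered point to one chosen set, and drop the least loaded sets until at most $k$ remain. Each dropped set loses at most $n/k$ points. In expectation, at most $u_k+(\delta+4\eps)n$ points are uncovered. Repeating the procedure and rescaling $\eps$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:main}(a) and~\ref{thm:graph}(a)]
For bounded $k$ we use the approximation scheme of~\cite{FL11}. So assume $k\ge\max(K,1/\eps)$. Apply Lemma~\ref{lem:cover} to the family of Lemma~\ref{lem:structure}, and form clusters by assigning each covered point to one chosen set. If there are $k$ of them, dissolve the smallest. Put the remaining $u\le u_k+(\beta_r+2\eps)n$ points in one further cluster, which costs at most $Ru$. By~\eqref{eq:lower}, the total cost is at most
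\[
(1+\eps)n+(R-1)u\le\opt_k+(R-1)\beta_rn+O(\eps n)+Kk .
\]
Since $\opt_k\ge n-k$, Theorem~\ref{thm:main}(a) follows by taking $\eta$ small and rescaling $\eps$.

For Theorem~\ref{thm:graph}(a), use instead the family of stars of $G$, for which $u_k=0$. Split off single points until there are exactly $k$ clusters. Each cluster $C$ costs $|C|-1$, except for one that costs at most $u$ more. The total is at most $n-k+(\delta+2\eps)n$.
\end{proof}

The instances of~\cite{LSW17} have $k\approx0.38n$, but they too cannot give a factor above $1+\delta$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Their completeness case starts from a $4$-regular graph with $N$ vertices and a vertex cover of size $\alpha N$. It subdivides $N$ edges twice and sets $k=(1+\alpha)N$. Apply Lemma~\ref{lem:cover} before subdividing, and add a suitable inner vertex of each subdivided edge. At most $2(\delta+\eps)N$ edges stay uncovered, while the optimum is $(3-\alpha)N$. Up to $O(\eps)$, the resulting factor is at most $1+2\delta/(3-\alpha)\le1+\delta$.

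\subsection{The Reduction}

Let $r\ge2$. Let $\nu$ be a rational, permutation-invariant distribution on $\{0,1\}^r$ with $\nu(1,\dots,1)=0$. Suppose that its coordinates have mean $q\in(0,1)$ and pairwise correlation $\rho\in(-\frac1{r-1},0]$, and write $J=J_{r,\rho}$. We construct instances with gap $1+(R-1)J(q)$. The reduction follows the long code test and the random sparsification of~\cite{KKMO07,AKS11}.

A \emph{unique game} is a biregular bipartite graph on $U\cup W$ with a permutation $\pi_{uw}$ of $[\ell]$ on each edge. A labeling $A$ satisfies $uw$ if $\pi_{uw}(A(w))=A(u)$, and the \emph{value} is the largest fraction of edges that can be satisfied. The UGC~\cite{Kho02}, in the form used in~\cite{AS19}, says that for every $\gamma>0$ there is an $\ell$ for which it is NP-hard to distinguish value at least $1-\gamma$ from value at most $\gamma$.

Fix a small $\eps>0$, and let $K=K(R,1,\eps)$ be as in Lemma~\ref{lem:count}. Take an integer $D\ge\max(\eps^{-2},K/\eps,2/\eta)$, put $\xi=\eps/(200rD)$, and let $\gamma\le\xi$ be sufficiently small. Define a random $r$-tuple over $V=W\times\{0,1\}^\ell$ as follows.
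\begin{itemize}
\item Pick a uniform $u\in U$ and independent uniform neighbors $w_1,\dots,w_r$ of $u$.
\item Pick $x^1,\dots,x^r\in\{0,1\}^\ell$ by drawing each column $(x^1_j,\dots,x^r_j)$ independently from $\nu$.
\item Independently with probability $\xi$, replace each bit by a fresh bit of mean $q$. Output the vertices $(w_i,x^i\circ\pi_{uw_i})$ for $i=1,\dots,r$.
\end{itemize}
All $r$ entries have the same distribution $\mu$, in which $w$ is uniform and the bits are independent with mean $q$. Choose a polynomially large $N$ with $\mu(v)\ge N^{-0.1}$ for all $v$, and replace each $v$ by $\lceil\mu(v)N\rceil$ copies. Sample $DN$ tuples independently, replacing each entry by an independent uniform copy. Delete every tuple that repeats a copy, lies on a (Berge) cycle of length two or three, or meets more than $100r^2D/\eps$ other tuples.

A given position of a tuple holds a given copy with probability at most $1/N$. Two given positions hold two given copies with probability at most $N^{-1.9}$. So a tuple meets at most $r^2D$ others in expectation, and it is deleted with probability at most $\eps/100+O(D^2N^{-0.9})$. With probability at least $0.98$, there remain $n\ge(1-\eps)DN$ tuples. They form an $r$-uniform hypergraph $G$ of bounded degree in which two edges share at most one vertex. For $r=2$ it is a triangle-free graph.

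The $k$-means instance has $k=\lfloor(1-q+2\eps)N\rfloor$ and one point
\[
x_e=\sum_{v\in e}b_v+\sqrt{\lambda-r}\;b_e
\]
for each edge $e$, where all $b_v$ and $b_e$ are orthonormal. By the four-square theorem, the last term can be written with four rational coordinates. The squared distance is $2(\lambda-1)$ for intersecting edges and $2\lambda$ for disjoint ones. So the points form an $R$-set, which we scale as before. Moreover, $k\le2n/D\le\eta n$.

\subsection{Completeness}

\begin{lemma}\label{lem:yes}
If the game has value at least $1-\gamma$, then with probability at least $0.9$ the hypergraph $G$ has a vertex cover of size at most $k$, and $\opt_k=n-k$.
\end{lemma}
\begin{proof}
Take an optimal labeling $A$ and let $S=\{(w,x):x_{A(w)}=0\}$. Then $\mu(S)=1-q$. As $\nu(1,\dots,1)=0$, a tuple avoids $S$ only if some edge $uw_i$ is violated or some bit $x^i_{A(u)}$ is replaced. This has probability at most $r(\gamma+\xi)\le\eps/(100D)$. So with probability at least $0.99$, at most $\eps N$ sampled tuples avoid $S$. One vertex from each of them, together with all copies of $S$, forms a vertex cover of size at most $(1-q)N+|V|+\eps N\le k$. Hence the edges split into $k$ nonempty stars. These are cliques, and~\eqref{eq:cost} gives the cost.
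\end{proof}

\subsection{Soundness}

Let $G^1,\dots,G^r$ be standard Gaussian vectors in $\mathbb{R}^\ell$ whose columns $(G^1_j,\dots,G^r_j)$ are independent and jointly Gaussian with pairwise correlation $\rho$. We adapt the interpolation argument of Mossel and Neeman~\cite{MN15,Nee14} to negative correlations.

\begin{lemma}\label{lem:gauss}
The function $J$ is convex and $r$-Lipschitz. Every measurable $F:\mathbb{R}^\ell\to[0,1]$ satisfies $\E\prod_iF(G^i)\ge J(\E F)$.
\end{lemma}
\begin{proof}
Let $(g_1,\dots,g_r)$ be one column. For $a\in(0,1)^r$, put $t_i=\Phi^{-1}(a_i)$, $\varphi_i=\varphi(t_i)$ and $\Psi(a)=\Pr[g_i\le t_i\text{ for all }i]$. Subscripts on $\Psi$ denote derivatives in $a$. The derivative
\[
\Psi_i=\Pr[g_j\le t_j\text{ for all }j\ne i\mid g_i=t_i]
\]
is an increasing function of the numbers $t_j-\rho t_i$, $j\ne i$. Hence $\Psi_{ij}\ge0$ for $j\ne i$, and $\varphi_i\Psi_{ii}=-\rho\sum_{j\ne i}\varphi_j\Psi_{ij}\ge0$. As $J(q)=\Psi(q,\dots,q)$, the first statement follows. For any vectors $v_1,\dots,v_r$ we also get
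\[
\sum_i\Psi_{ii}\|v_i\|^2+\rho\sum_{i\ne j}\Psi_{ij}\langle v_i,v_j\rangle=-\rho\sum_{i<j}\Psi_{ij}\varphi_i\varphi_j\Big\|\frac{v_i}{\varphi_i}-\frac{v_j}{\varphi_j}\Big\|^2\ge0 .
\]

By approximation, we may assume that $F$ is smooth, has bounded derivatives, and takes values in a compact subinterval of $(0,1)$. Write $G^i=B^i_1$ for Brownian motions with pairwise correlation $\rho$. Let $M^i_t$ be the conditional expectation of $F(G^i)$ at time $t$, and write $dM^i_t=\langle v_i(t),dB^i_t\rangle$. By It\^o's formula, the drift of $\Psi(M^1_t,\dots,M^r_t)$ is half the expression above. Therefore
\[
J(\E F)\le\E\,\Psi\big(F(G^1),\dots,F(G^r)\big)\le\E\prod_iF(G^i),
\]
where the last step uses $\Psi(a)\le\prod_ia_i$, which holds because $\rho\le0$.
\end{proof}

Give $\{0,1\}^\ell$ the product measure with mean $q$. Let $Tf(x)$ be the expectation of $f$ after each bit of $x$ is resampled with probability $\xi$. The \emph{influence} of coordinate $j$ on $f$ is $\E[\Var_{x_j}f]$. We need the following case of the multidimensional invariance principle, in which $F$ is the multilinear expansion of $Tf$ truncated to $[0,1]$.

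\begin{theorem}[\cite{Mos10,IM12}]\label{thm:inv}
There is $\tau=\tau(\nu,\xi,\eps)>0$ with the following property. Let $f:\{0,1\}^\ell\to[0,1]$, and suppose that all influences on $Tf$ are at most $\tau$. Let $x^1,\dots,x^r$ have independent columns drawn from $\nu$. Then some $F:\mathbb{R}^\ell\to[0,1]$ satisfies
\[
|\E F-\E f|\le\eps\qquad\text{and}\qquad\Big|\E\prod_iTf(x^i)-\E\prod_iF(G^i)\Big|\le\eps .
\]
\end{theorem}

\begin{lemma}\label{lem:no}
If the game has value at most $\gamma<\eps\xi\tau^2/4$, then with probability at least $0.9$ we have $\opt_k\ge(1+(R-1)J(q)-O(\eps))n$.
\end{lemma}
\begin{proof}
Fix a set $S$ of at most $k$ copies, and let $f(v)$ be the fraction of the copies of $v$ outside $S$. Each copy has probability at most $1/N$, so $\E_\mu f\ge1-k/N\ge q-2\eps$. Put $f_w=f(w,\cdot)$, and let $f_u(x)$ be the average of $f_w(x\circ\pi_{uw})$ over the neighbors $w$ of $u$. A sampled tuple avoids $S$ with probability $\E_u\E\prod_iTf_u(x^i)$.

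Call $u$ \emph{bad} if some coordinate has influence above $\tau$ on $Tf_u$, and label $u$ with such a coordinate. Influences are convex and at most $1$. So for at least a $\tau/2$ fraction of the neighbors $w$, the corresponding coordinate has influence at least $\tau/2$ on $Tf_w$. The influences on $Tf_w$ sum to at most $1/\xi$, so $w$ has at most $2/(\xi\tau)$ such coordinates. Labeling $w$ with a random one satisfies, in expectation, at least a $\xi\tau^2/4$ fraction of the edges at each bad $u$. By the choice of $\gamma$, at most an $\eps$ fraction of $U$ is bad.

Apply Theorem~\ref{thm:inv} and Lemma~\ref{lem:gauss} to every other $u$. Since $J$ is convex, increasing and Lipschitz, and $\E_u\E f_u=\E_\mu f$, a tuple avoids $S$ with probability at least
\[
\E_uJ(\E f_u)-O(\eps)\ge J(q)-O(\eps).
\]
By Hoeffding's inequality, the fraction of sampled tuples avoiding $S$ falls short of its mean by more than $\eps$ with probability at most $e^{-2\eps^2DN}\le e^{-2N}$. There are at most $4^N$ sets $S$, so with probability $1-o(1)$ this happens for none of them. After at most $\eps DN$ deletions, the stars of $G$ still have $u_k\ge(J(q)-O(\eps))n$. They satisfy Lemma~\ref{lem:count} with $K_0=1$, and $Kk\le2\eps n$. Inequality~\eqref{eq:lower} completes the proof.
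\end{proof}

Under the UGC, Lemmas~\ref{lem:yes} and~\ref{lem:no} give hardness for every factor below $1+(R-1)J(q)$. It remains to choose $\nu$. Let it output the all-zero string with probability $\theta$, and otherwise a uniform string with exactly one zero.
\begin{itemize}
\item For $r=2$, take $\theta=1-2q$ with rational $q<1/2$. Then $\rho=-q/(1-q)$, so $J(q)$ can be made arbitrarily close to $\delta$. For $R=2$ the points are the edge vectors of $G$, which also proves Theorem~\ref{thm:graph}(b).
\item For $r=3$, take $\theta=1/16$. Then $q=5/8$ and $\rho=-1/3$, and $J(q)>0.144$ by Appendix~\ref{app}. For $R=3/2$ the gap exceeds $1.072$.
\item For $r\ge4$, take $\theta=1/(r-1)^2$. Then $q=1-1/(r-1)$, and the coordinates are pairwise independent, as in~\cite{AM09}. Hence $J(q)=q^r=\alpha_r$.
\end{itemize}
This proves Theorem~\ref{thm:main}(b).

\appendix

\section{Remark on the Constants}\label{app}

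To evaluate $\delta$, put $q=\Phi(-s)$, $z=1-2q$ and $y=s/\sqrt z$. Plackett's identity gives
\[
\frac{d}{ds}J_{2,-q/(1-q)}(q)=\frac{2\varphi(s)\varphi(y)}{y}\left[\frac{s\varphi(s)}{z(1+z)}-\frac{y\Phi(-y)}{\varphi(y)}\right].
\]
The first term in the bracket decreases with $s$, since $z/(s\varphi(s))=2\int_0^1e^{s^2(1-x^2)/2}dx$. The second equals $\int_0^\infty e^{-x-x^2/(2y^2)}dx$, so it increases with $y$ and hence with $s$. The bracket therefore changes sign only once. It is about $-0.0015$ at $q=0.425$ and about $0.0014$ at $q=0.426$. Evaluating~\eqref{eq:gamma} on this interval gives $0.0568<\delta<0.0570$.

For $r=3$, let $t=\Phi^{-1}(5/8)=0.3186\ldots$ Plackett's identity gives
\[
J_{3,-1/3}(5/8)=\Big(\frac58\Big)^3-3\int_0^{1/3}\frac{e^{-t^2/(1-x)}}{2\pi\sqrt{1-x^2}}\;\Phi\big(t\,a(x)\big)\,dx,\qquad a(x)=\sqrt{\frac{1+x}{(1-x)(1-2x)}} .
\]
The first factor of the integrand is log-convex on $[0,1/3]$ and below $0.145$ at both endpoints, so it is below $0.145$ throughout. The function $a$ is also log-convex, so the trapezoid rule with four intervals bounds its mean by $1.55$. As $\Phi$ is concave on $[0,\infty)$, the mean of $\Phi(t\,a(x))$ is at most $\Phi(1.55\,t)<0.69$. Hence $J_{3,-1/3}(5/8)>0.2441-0.145\cdot0.69>0.144$.

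\end{document}
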